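# A fixed state feedback can stabilize a chain of $r\ge2$ integrators for gains accumulating at zero exactly when $r\equiv2\pmod 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust finite time controllers for integrator chains need no upper bound on the control gain. This paper asks whether a time-invariant memoryless feedback can also do without the lower bound. Let $r$ be the length of the chain. If $r\ge3$ and $r\not\equiv2\pmod4$, we prove that every locally bounded feedback, continuous or not, loses global asymptotic stability in the Filippov sense for all sufficiently small constant gains, even without perturbation. The restriction on $r$ is necessary. For every $r\equiv2\pmod4$, we construct one continuous feedback that makes the unperturbed chain globally asymptotically stable for a sequence of constant gains tending to zero. For $r\ge6$, every such feedback has unbounded overshoot along the sequence, and no continuous one tolerates perturbations proportional to the gain.

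## 1 Introduction

Robust controllers for a chain of $r$ integrators are tuned from a bound $\bar\varphi$ on the perturbation and from bounds $\gamma_m\le\gamma\le\gamma_M$ on the control gain. Harmouche, Laghrouche and Chitour [1] showed that $\gamma_M$ is not needed. For a suitable nominal controller $u_0$, their feedback $(u_0+\bar\varphi\,\mathrm{sign}\,u_0)/\gamma_m$ gives finite time stability for every gain above $\gamma_m$.

For unknown $\gamma_m$, they replaced the factor $1/\gamma_m$ by a function of the state and added an adaptive relay. This gives ultimate bounds, but not convergence. Later adaptive and time-varying designs reach prescribed neighborhoods of the origin [2,3]. It is natural to ask whether a better function of the state could remove $\gamma_m$ and retain convergence.

For $r\le2$ and constant gains this is possible, for instance with Levant's twisting controller [4]. For $r\ge3$, linear feedback fails at small gain by the Routh–Hurwitz criterion. Fuller [5] and Sussmann and Yang [6] proved that relay and saturated linear feedbacks cannot stabilize these chains globally. These results concern feedbacks of a particular form. For arbitrary nonlinear feedback, Ho-Mock-Qai and Dayawansa [7] obtained simultaneous stability of countable families, without attractivity. Shakouri et al. [8] found obstructions to static feedback in discrete time. To our knowledge, the question above has not been settled for any $r\ge3$.

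This paper makes two contributions. The first is a lower bound. If $r\ge3$ and $r\not\equiv2\pmod4$, the constant gains stabilized by any locally bounded, time-invariant, memoryless feedback are bounded away from zero. The proof combines the classical index condition [9], sign arguments from oscillation theory [10] and a shooting argument. The second is a continuous feedback showing that this conclusion fails for $r=6,10,14,\dots$ It is built from a Lyapunov function and the damping method of Jurdjevic and Quinn [11]. It gives asymptotic stability for a sparse sequence of gains, without perturbation.

Section 2 states the problem and the main result. Sections 3 and 4 contain the lower bound and the construction, and Section 5 concludes.

## 2 Problem Formulation

Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and let $B_R$ be the closed Euclidean ball of radius $R$. The system is
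$$\dot z=Jz+(\varphi+\gamma u)e_r,\qquad Jz=(z_2,\dots,z_r,0).\tag{1}$$
A *feedback* is a measurable, locally bounded function $u(z)$. Its Filippov regularization $F$ is upper semicontinuous, and its values are nonempty compact intervals [12]. For constant $\gamma>0$ and $\varphi=0$, the closed loop is
$$\dot z\in Jz+\gamma F(z)e_r.\tag{2}$$
Stability and convergence always refer to all solutions. Let $\Gamma(u)$ be the set of gains for which (2) is globally asymptotically stable. The global robust controllers of [1] satisfy $\Gamma(u)\supset[\gamma_m,\infty)$.

**Theorem 1.** *There is a feedback $u$ such that $\Gamma(u)$ accumulates at zero if and only if $r=1$ or $r\equiv2\pmod4$. In these cases $u$ can be chosen continuous.*

For $r=1$ and $r=2$, take $u=-z_1$ and $u=-z_1-z_2$. The other cases follow from Theorems 2 and 3 below.

We use the following known facts. In the first two, $F$ is any upper semicontinuous map whose values are nonempty compact intervals.

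**(F1)** If $F$ is bounded, the solutions of (2) on $[0,\infty)$ issued from a compact connected set form a compact connected set, in the topology of locally uniform convergence [13, Ch. 2].

**(F2)** If the origin of (2) is locally asymptotically stable, there is a smooth positive definite $V$ near it with $\nabla V(z)\cdot\xi<0$ for all $z\ne0$ and all $\xi\in Jz+\gamma F(z)e_r$ [14]. A gradient has index $1$ at an isolated critical point which is a local minimum [15].

**(F3)** (Landau–Kolmogorov.) On an interval of length at least $L$, the supremum norms satisfy
$$\|f^{(l)}\|\le C_m\big(\|f\|^{1-l/m}\|f^{(m)}\|^{l/m}+L^{-l}\|f\|\big),\qquad 0<l<m.$$
The last term is absent on a half-line.

**(F4)** If $f\in C^m$, $m\ge1$, and $|f^{(m)}|\ge1$ on an interval, then the set $\{|f|\le b\}$ has measure at most $C_mb^{1/m}$ [16].

## 3 Lower bound on the control gain

The obstruction is local. We call (2) *$R$-stable* if the origin is Lyapunov stable and every solution that stays in $B_R$ tends to zero. Global asymptotic stability, and hence global finite time stability, implies this property.

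**Theorem 2.** *Let $r\ge3$, let $u$ be a feedback and let $R>0$.*

*(i) If $r\not\equiv2\pmod4$, there is $\gamma_0>0$ such that (2) is not $R$-stable for any $\gamma<\gamma_0$.*

*(ii) Let $r\equiv2\pmod4$ and $\Phi>0$, and let $u$ be continuous at every point $ce_1$, $c\ne0$. Then the same conclusion holds for the loop with perturbations $|\varphi(t)|\le\Phi\gamma$, that is, with $F+[-\Phi,\Phi]$ in place of $F$.*

*(iii) If $\Gamma(u)\neq\emptyset$ and $c\ne0$, then for all sufficiently small $\gamma$, every solution of (2) from $ce_1$ reaches $|z_1|>R$.*

We need two lemmas. Both hold for any map $F$ as in (F2).

**Lemma 1.** *If (2) is $R$-stable for some $\gamma$, then*
$$cF(ce_1)\subset(-\infty,0)\qquad\text{for }0<|c|\le R.\tag{3}$$

**Proof of Lemma 1.** There is no nonzero equilibrium in $B_R$, so $0\notin F(ce_1)$. By semicontinuity, $F(ce_1)$ has a constant sign on each half-axis. It therefore suffices to treat small $c$.

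Take $V$ from (F2) and put $g(c)=-\partial_rV(ce_1)$. Then $g(c)$ is nonzero and has the sign of $F(ce_1)$. Where $\partial_rV=0$ and $z\neq0$, we have $\nabla V\cdot Jz<0$. Hence no convex combination of $-\nabla V$ and $Jz-\partial_rV(z)e_r$ vanishes off the origin. The second field is in turn linearly homotopic, without such zeros, to $(z_2,\dots,z_r,g(z_1))$.

Comparing indices gives $(-1)^r=(-1)^{r-1}\operatorname{ind}g$. Thus $\operatorname{ind}g=-1$, which means $cg(c)<0$. ∎

Write $\gamma=\epsilon^r$ and $f(s)=z_1(s/\epsilon)$. Then $z_{l+1}=\epsilon^lf^{(l)}$, and (2) becomes
$$f^{(r)}\in F(f,\epsilon f',\dots,\epsilon^{r-1}f^{(r-1)}).$$
Let $\epsilon\to0$ along solutions for which $f,\dots,f^{(r)}$ are locally uniformly bounded. By the Arzelà–Ascoli theorem, semicontinuity and convexity, a subsequence converges locally in $C^{r-1}$ to a solution of
$$f^{(r)}\in F(fe_1)\quad\text{a.e.}\tag{4}$$

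**Lemma 2.** *Let $r\ge3$, assume (3), and let $0<|c|\le R$. For all sufficiently small $\gamma$, every solution of (2) from $ce_1$ reaches $|z_1|>R$.*

**Proof of Lemma 2.** Otherwise there are maximal solutions with $|z_1|\le R$ for a sequence $\epsilon\to0$. While $z\in B_{R+1}$, the derivative $f^{(r)}$ is uniformly bounded. So $z_2,\dots,z_r$ are $O(\epsilon)$ on each bounded $s$-interval, and $z$ stays in $B_{R+1}$ there. We obtain a solution of (4) on $[0,\infty)$ which starts at rest at $c$ and satisfies $|f|\le R$. By (F3), its first $r$ derivatives are bounded by some $C$.

By symmetry, let $c<0$. By (3), $f$ reaches zero at a time $s_0$ at which $f',\dots,f^{(r-1)}$ are all positive. Let $(s_0,s_1)$ be the maximal interval on which $f>0$.

On this interval, each $f^{(l)}$ with $1\le l<r$ is strictly decreasing from its first zero on. For $l=r-1$, this follows from (3). If $l<r-1$ and $f^{(l)}$ vanishes, then $f^{(l+1)}$ was negative at an earlier time, and it stays negative by downward induction.

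The function $f'$ has a first zero $\bar s$. Otherwise $f$ would increase to a positive limit, and $f^{(r)}$ would eventually stay below a negative constant. It follows that $s_1<\infty$ and that $f',\dots,f^{(r-1)}$ are all negative at $s_1$. The pattern therefore repeats forever, with alternating signs.

Put $a=-f''(\bar s)>0$. Since $r\ge3$, the monotonicity property applies to $f''$. Thus $f''\ge-a$ on $[s_0,\bar s]$ and $f''\le-a$ on $[\bar s,s_1]$. Integrating $f'f''$ gives
$$\tfrac12f'(s_1)^2\ \ge\ af(\bar s)\ =\ \tfrac12f'(s_0)^2+\int_{s_0}^{\bar s}(a+f'')f'\,ds.$$
So every crossing speed is at least the first one, $v_*$, and on every arch $a\ge a_*:=v_*^2/(2R)$. During the first $\min(a_*,v_*)/(2C)$ time units of an arch, the integrand is at least $a_*v_*/4$. The squared crossing speed therefore increases by a fixed amount on each arch. This contradicts $|f'|\le C$. ∎

**Proof of Theorem 2.** Item (iii) follows from Lemmas 1 and 2. For (i) and (ii), we first construct a nonzero bounded solution of the limit equation on the whole line. We then show that none exists.

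Suppose that $R$-stability holds for gains $\gamma_k=\epsilon_k^r\to0$. In case (ii), replace $F$ by $F-\Phi\operatorname{Sign}(z_2)$, where $\operatorname{Sign}0=[-1,1]$. This selects a subset of the perturbed solutions, so $R$-stability is retained. In both cases, compose $F$ with the projection onto $B_R$ to make it bounded. Lemma 1 gives (3).

Fix $c\in(0,R/2)$, and consider the solutions issued from the segment $[0,c]e_1$. Those with $\sup|z|\le R/2$ form a nonempty closed subset. For large $k$ it is a proper subset, by Lemma 2. All its members tend to zero. If they all had $\sup|z|<R/2$, Lyapunov stability would make the subset open, contrary to (F1). Hence one of them has $\max|z|=R/2$.

After passing to a subsequence, we obtain solutions $z^k$ and times $t_k$ with
$$z^k(0)=c_ke_1,\qquad c_k\to0,\qquad \max|z^k|=|z^k(t_k)|=R/2.$$
Put $f_k(s)=z^k_1(t_k+s/\epsilon_k)$, and extend it to the left by the constant $c_k$. This extension is $C^{r-1}$. By (F3), its first $r$ derivatives are uniformly bounded. In particular, $z_2^k,\dots,z_r^k\to0$ uniformly. A subsequence converges to a function $f$ on $\mathbb R$ such that:

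- $f$ and its first $r$ derivatives are bounded;
- $|f(0)|=R/2$;
- (4) holds on $\{f\ne0\}$.

In case (i), integration by parts gives a quadratic form $Q$ in $f,\dots,f^{(r-1)}$ with
$$Q'=ff^{(r)}\quad(r\text{ odd}),\qquad Q'=ff^{(r)}-(f^{(r/2)})^2\quad(4\mid r).$$
In both cases $Q'\le ff^{(r)}\le0$. Since $Q$ is bounded, $ff^{(r)}$ is integrable. By (3) and semicontinuity, $|ff^{(r)}|$ is bounded away from zero on each set $\{|f|\ge a\}$, $a>0$. Since $f$ is Lipschitz, $f\to0$ at $\pm\infty$. By (F3), $Q\to0$ at both ends. Hence $ff^{(r)}=0$ a.e. and $f\equiv0$, a contradiction.

In case (ii), $z_2^k$ has the sign of $f_k'$. Therefore
$$f^{(r)}=u(fe_1)-\Phi\operatorname{sign}f'\qquad\text{a.e. on }\{ff'\ne0\}.$$
Since $r$ is even, $f'f^{(r)}=Q'$ for a quadratic form $Q$ in $f',\dots,f^{(r-1)}$. The bounded function $H=Q-\int_0^fu(ce_1)\,dc$ satisfies $H'=-\Phi|f'|$ a.e. So $f$ has limits at $\pm\infty$, and they vanish by (3) and (4). Then $H\to0$ at both ends, and again $f\equiv0$. ∎

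**Discussion.** The adaptive controller of [1] is $\hat\gamma(z)u_0+\hat\varphi\operatorname{sign}u_0$. Its state $\hat\varphi$ starts at zero and stays there while $z$ remains in a fixed ball. Theorem 2(i) therefore applies to it. For $r\ge3$ and $r\not\equiv2\pmod4$, no locally bounded choice of $\hat\gamma$ and $u_0$ gives both stability and convergence at small gain, even if $\varphi=0$.

## 4 Design of controller for $r\equiv2\pmod4$

Let $r\ge6$ and $r\equiv2\pmod4$. The feedback $u=-z_1$ is then destabilizing, but its closed loop has an undamped oscillatory mode. We use this mode to build stabilizing feedbacks that are arbitrarily close to $-z_1$ on arbitrarily wide strips. We then superpose infinitely many of them, one for each gain.

Put $n=r/2-1$. The roots of $\lambda^r=-1$ in the upper half-plane are $\mathrm i$ and $\lambda_1,\dots,\lambda_n$. The numbers $\mu_j=\operatorname{Re}\lambda_j$ are distinct and nonzero. For $x=(\zeta,\eta)\in\mathbb C\times\mathbb C^n$, define the vector fields
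$$X_0:\ \ \dot\zeta=\mathrm i\zeta,\quad\dot\eta_j=\frac{\mathrm i\,\eta_j}{j+1};\qquad\qquad Y:\ \ \dot\zeta=0,\quad\dot\eta_j=\Big(\lambda_j-\frac{\mathrm i}{j+1}\Big)\eta_j.$$
Fix a smooth function $\beta:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For small $\delta>0$ and $N\ge|\log\delta|$, put
$$p(x)=\beta\Big(\frac{\log(|\eta|/|x|)}{\log\delta}\Big)\,\beta\Big(\frac{\log|x|}{N}\Big),\qquad X=X_0+pY,$$
with $p=0$ when $\eta=0$. Where $p=1$, the field $X$ is the modal form of the loop $u=-z_1$ at unit gain.

**Lemma 3.** *There is a smooth function $V$ on $\{x\ne0\}$ such that $XV\le0$ and*
$$\Big|V-\frac{\log|x|}N\Big|\le C,\qquad |x||\nabla V|\ge\frac cN,\qquad |x|^{|\alpha|}|\partial^\alpha V|\le C_\alpha\quad(|\alpha|\ge1).\tag{5}$$
*The positive constants depend on $\delta$ but not on $N$.*

**Proof of Lemma 3.** Let $\varrho=3+\delta^{-2}$. On $\mathbb R\times\mathbb C$, define
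$$g(\tau,w)=\tau\cos\vartheta+(\operatorname{Re}w)\sin\vartheta,$$
where $\vartheta$ is a smooth radial function, equal to $\pi$ for $|(\tau,w)|\le\varrho$ and to $0$ for $|(\tau,w)|\ge2\varrho$. The function $g$ is the first coordinate of a diffeomorphism of $\mathbb R^3$ that rotates each sphere. It therefore has no critical point. It equals $-\tau$ in the inner ball and $\tau$ outside the outer ball.

The rays with $\eta\ne0$ have coordinates $\omega=\eta/|\eta|$ and $w=\zeta/|\eta|$. Put $m(\omega)=\sum\mu_j|\omega_j|^2$. Its critical points on the unit sphere form the $n$ circles $\{|\omega_j|=1\}$.

Choose a smooth partition of unity $\chi_j(\omega)$, depending only on the moduli of the coordinates, with $\chi_j=0$ near $\{\omega_j=0\}$. Take an open neighborhood of the $j$th circle on which $\chi_j=1$ and $m$ has the sign of $\mu_j$. Let $\mathcal O$ be the union of these neighborhoods. Define
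$$g_j=\begin{cases}g\big(\tau,\;w\,(\bar\omega_j/|\omega_j|)^{j+1}\big),&\mu_j>0,\\ \tau,&\mu_j<0,\end{cases}\qquad\Theta=\sum_j\chi_jg_j-K\beta\Big(\frac{|w|}{3\varrho}\Big)m(\omega).$$
For $|w|\ge6\varrho$ we have $\Theta=\tau$, so $\Theta$ extends smoothly across $\eta=0$. It is invariant under $X_0$, because $w\bar\omega_j^{\,j+1}$ is.

For large $K$, the function $\Theta$ has no critical point:

- If $|(\tau,w)|\ge2\varrho$, then $\partial_\tau\Theta=1$.
- If $|(\tau,w)|\le2\varrho$ and $\omega\in\mathcal O$, its gradient in $(\tau,w)$ is that of one $g_j$, and is nonzero.
- On the remaining compact set, $|dm|$ is bounded below, so $K\,dm$ dominates the derivative in $\omega$.

Let $V$ be $\Theta$ evaluated at $\tau=N^{-1}\log|x|$. Then $X_0V=0$. Since $\Theta-\tau$ is independent of $\tau$ for $|\tau|\ge2\varrho$, compactness gives (5).

It remains to check that $YV\le0$ on the support of $p$. There $|\tau|\le2$ and $|w|\le\delta^{-2}$, so
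$$V=-\tau S-Km,\qquad S=\sum_j\chi_j\operatorname{sign}\mu_j.$$
Moreover,
$$Y\tau=\frac{m|\eta|^2}{N|x|^2},\qquad Ym=2\sum_j|\omega_j|^2(\mu_j-m)^2.$$
On $\mathcal O$ we have $YS=0$ and $S\,Y\tau\ge0$, so $YV\le0$. Off $\mathcal O$, $Ym$ has a positive lower bound, while $Y(\tau S)$ is bounded independently of $N$. A large $K$ completes the proof. ∎

Next we realize $X$ as an integrator chain with feedback.

**Lemma 4.** *For small $\delta$, there is a diffeomorphism $y=\Psi(x)$ from $\{x\ne0\}$ onto $\mathbb R^r\setminus\{0\}$ which transforms $X$ into $Jy+u_1(y)e_r$, with*
$$|u_1(y)+y_1|\le C_0\sqrt\delta\,|y_1|\qquad\text{when }|\log|x||<N.\tag{6}$$
*The constant $C_0$ depends only on $r$. It also bounds $(|y|/|x|)^{\pm1}$ and $\|(D\Psi)^{\pm1}\|$. Moreover, $|\partial^\alpha\Psi^{-1}|+|\partial^\alpha u_1|\le C_\alpha|y|^{1-|\alpha|}$, with constants independent of $N$.*

**Proof of Lemma 4.** We choose an output $h$ and take $\Psi=(h,Xh,\dots,X^{r-1}h)$ and $u_1=X^rh$. Except in the last paragraph, constants are independent of $\delta$ and $N$.

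Write $f=O^*(A)$ if $|\eta|^{|\alpha|}|x|^{|\alpha'|}|\partial_\eta^\alpha\partial_\zeta^{\alpha'}f|\le C_{\alpha\alpha'}A$ for all real multi-indices $\alpha,\alpha'$. Such bounds are preserved by $X$ and by multiplication with $O^*(1)$ functions. We have $p=O^*(1)$, and its derivatives of positive order gain a factor $\kappa=1/|\log\delta|$.

Let $h_0=\operatorname{Re}(\zeta+\sum\eta_j)$ and $\Lambda_j(p)=(1-p)\mathrm i/(j+1)+p\lambda_j$. By induction on $l$,
$$X^lh_0=\operatorname{Re}\Big(\mathrm i^l\zeta+\sum_j\Lambda_j(p)^l\eta_j\Big)+O^*(\kappa|\eta|).\tag{7}$$
Since $\mathrm i^r=-1$, the function $E=X^rh_0+h_0$ is $O^*(|\eta|)$. It vanishes where $|\eta|>\delta|x|$ and $|\log|x||<N$, because $p=1$ there.

We now correct $h_0$ near its zeros, inside the cone $\mathcal T=\{|\eta|\le2\delta|x|\}$. Put
$$\sigma=\sqrt\delta,\qquad\theta=\frac{h_0}{Xh_0},\qquad q(\theta)=\beta\Big(\frac\theta\sigma\Big)\frac{\theta^r}{r!},\qquad h=h_0-q(\theta)\,\beta\Big(\frac{|\eta|}{\delta|x|}\Big)E.$$
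In $\mathcal T$ we have $h_0=\operatorname{Re}\zeta+O(\delta|x|)$ and $Xh_0=-\operatorname{Im}\zeta+O(\delta|x|)$. On the support of the correction, it follows that
$$|Xh_0|\ge|x|/2,\qquad\theta=O^*(1),\qquad|\nabla\theta|\le C/|x|.$$
The correction extends smoothly by zero, and
$$X^l(h-h_0)=\sum_{i\le l}q^{(i)}(\theta)\,O^*(|\eta|),\qquad |q^{(i)}|\le C\sigma^{r-i}.\tag{8}$$
For $l<r$, this function is $O(\sigma|x|)$ and its gradient is $O(\sigma)$.

Let $T(p)x$ be the vector of main terms in (7) for $l=0,\dots,r-1$. The $r$ numbers $\pm\mathrm i,\Lambda_j(p),\overline{\Lambda_j(p)}$ are distinct for every $p\in[0,1]$. By the Vandermonde formula, $T(p)$ is uniformly invertible. Equations (7) and (8) give
$$|\Psi(x)-T(p)x|/|x|+\|D\Psi(x)-T(p)\|\le C(\kappa+\sigma).$$
For small $\delta$, the map $\Psi$ is thus a proper local diffeomorphism between the punctured spaces. It is a covering of a simply connected space, hence a diffeomorphism.

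To prove (6), let $|\log|x||<N$. Outside $\mathcal T$, we have $X^rh+h=E=0$. At a zero of $h_0$ in $\mathcal T$, we have $\theta=0$ and $X\theta=1$, so
$$X^rh+h=\Big(1-\beta\Big(\frac{|\eta|}{\delta|x|}\Big)\Big)E=0.$$
By (8), $|\partial_\zeta(X^rh+h)|\le C\delta/\sigma=C\sigma$ in $\mathcal T$. From any point of $\mathcal T$, a rotation of $\zeta$ through an angle at most $C|h_0|/|x|$ reaches a zero of $h_0$. This rotation preserves $|x|$ and $\eta$. Hence $|X^rh+h|\le C\sigma|h_0|$. Finally, $|h-h_0|\le C|\theta||\eta|\le C\delta|h_0|$, which gives (6).

For fixed $\delta$, the derivatives of order $\alpha$ of $p$ and of the cutoffs are $O(|x|^{-|\alpha|})$, uniformly in $N$. This gives the remaining bounds. ∎

**Proposition 1.** *For every integer $k\ge1$ there is $b\in(0,1)$ with the following property. For every $d\in(0,1]$ there is a globally Lipschitz function $v$ such that:*

*(a) the system $\dot y=Jy+(-y_1+v(y))e_r$ is globally exponentially stable;*

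*(b) $|v(y)|\le2^{-k}$ whenever $|y_1|\le k$;*

*(c) $v(y)=0$ if $\min(|y_1|,|y_2|)\le b|y|$, or if $\operatorname{dist}(\log|y_1|,d\mathbb Z)\le b^3d/\pi$.*

**Proof of Proposition 1.** We add a damping term and show that $V$ decreases by at least a negative power of $N$ per unit time. We then enforce (c) at a cost exponentially small in $N$.

Fix a small $\delta$ with $(C_0+1)\sqrt\delta\,k\le2^{-k}$. From now on, constants may depend on $\delta$, but not on $N$ or $d$. Regard $V$ as a function of $y$; the bounds (5) persist.

Since $|X(x)|\ge c|x|$, we have $|u_1(se_1)|\ge c|s|$. For large $N$, the sign of $u_1(se_1)$ is that of $-s$, by (6) at $s=\pm1$ and continuity. Put
$$u_2=u_1-\nu y_1^2\,\partial_rV.$$
Choose $\nu>0$, independent of $N$, such that $|u_2-u_1|\le\min(\sqrt\delta,c/2)|y_1|$. The function $u_2$ is globally Lipschitz, uniformly in $N$.

*Time near the coordinate hyperplanes.* Let $\chi$ be continuous off the origin, with values in $[0,1]$. Consider a nonzero solution on $[0,1]$ under the feedback
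$$u_\chi=-y_1+\chi\,(u_2+y_1).$$
The estimates used below are invariant under rescaling of $y$, so we normalize $|y(0)|=1$. Then $c\le|y(t)|\le C$.

On a fixed cone around the $y_1$-axis, $-y_1$ and $u_2$ have the same sign, and so $|u_\chi|\ge c|y|$. Hence $[0,1]$ splits into a bounded number of intervals, on each of which one of $y_2,\dots,y_r,\dot y_r$ has modulus at least $c$. By (F4),
$$\operatorname{meas}\{t\in[0,1]:\min(|y_1|,|y_2|)\le2b|y|\}\le Cb^{1/r},\qquad 0<b<1.\tag{9}$$
In particular, $|y_1|\ge c$ on some interval $I$ of length $c$.

*Decrease under $u_2$.* Let $D=-\nabla V\cdot(Jy+u_2e_r)$. By Lemma 3, $D\ge\nu y_1^2(\partial_rV)^2$. Along a solution, put $\Delta=\int_0^1D\,dt$ and $P_i(t)=\partial_iV(y(t))$.

The function $D$ is bounded and Lipschitz in time, so $D\le C\Delta^{1/2}$. It is nonnegative and has bounded second derivatives near the solution, so Taylor's formula gives $|\nabla D|\le CD^{1/2}$. Thus $|P_r|+|\nabla D|\le C\Delta^{1/4}$ on $I$. Differentiating the definition of $D$ gives
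$$P_{i-1}=-\dot P_i-P_r\,\partial_iu_2-\partial_iD,\qquad 2\le i\le r.$$
The functions $P_i$ and $\ddot P_i$ are bounded, so (F3) yields $\|\dot P_i\|\le C\|P_i\|^{1/2}$ on $I$. Downward induction gives $|\nabla V|\le C\Delta^{1/M}$ on $I$, where $M=2^{r+1}$. By (5),
$$V(y(1))\le V(y(0))-cN^{-M}.\tag{10}$$

*The cutoff.* Take $b=e^{-N/2}$ and $v=\chi\,(u_2+y_1)$, where
$$\chi=\Big[1-\beta\Big(\frac{y_1}{b|y|}\Big)\Big]\Big[1-\beta\Big(\frac{y_2}{b|y|}\Big)\Big]\Big[1-\beta\Big(\frac{\sin(\pi d^{-1}\log|y_1|)}{b^3}\Big)\Big]$$
and $v=0$ on $\{y_1=0\}$. Then $v$ is globally Lipschitz and satisfies (c).

Cut $[0,1]$ into $O(1/b)$ intervals of length at most $cb$. Consider one that is not contained in the set in (9). On it, $\log|y_1|$ is monotone, with speed between $b$ and $1/b$. The third factor of $\chi$ therefore differs from $1$ for a time $O(b^2)$ on this interval. Altogether, $\chi\ne1$ for a time at most $Cb^{1/r}$.

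By Gronwall's inequality for the $u_2$-loop, replacing $u_2$ by $u_\chi$ changes $V(y(1))$ by at most $Ce^{-N/(2r)}$. For large $N$, (10) thus holds under $u_\chi$, with $c/2$ in place of $c$. The first bound in (5) then gives (a).

Finally, suppose that $|y_1|\le k$ and $v(y)\ne0$. Then $|y|\le ke^{N/2}$, so $|x|<e^N$ for large $N$. If $|x|>e^{-N}$, then (6) gives $|v|\le(C_0+1)\sqrt\delta\,k$. Otherwise $|v|\le Ce^{-N}$. This proves (b). ∎

We can now define the controller. For $k=1,2,\dots$, make the following choices in order:

1. take $b_k$ from Proposition 1;
2. choose $d_k$ small in terms of $b_k$ and the earlier stages;
3. take the corresponding $v_k$, and put $a_k=b_k^3d_k/\pi$;
4. choose $\epsilon_k$ small in terms of all the preceding data.

Each smallness requirement below respects this order, and there are finitely many at each stage. Set
$$u(z)=-z_1+\sum_{k\ge1}v_k\big(z_1,\ z_2/\epsilon_k,\ \dots,\ z_r/\epsilon_k^{r-1}\big).\tag{11}$$

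**Theorem 3.** *Let $r\ge6$ and $r\equiv2\pmod4$. The feedback (11) is continuous, and $\epsilon_j^r\in\Gamma(u)$ for every $j$.*

**Proof of Theorem 3.** The series converges locally uniformly by (b), and $u(ce_1)=-c$ by (c). Fix $j$ and the gain $\epsilon_j^r$. Use the variables $y_i=z_i/\epsilon_j^{i-1}$ and the time $s=\epsilon_jt$, so that $y'=Jy+ue_r$. We show that the terms with $k\ne j$ do not destroy the stability given by (a).

By (c), the $k$th term vanishes if $|z_2|\le b_k\epsilon_k|z_1|$, and it is bounded by a multiple of $|z_2|$. The terms with $k<j$ therefore sum to at most $C\epsilon_j|y|$, with $C$ determined by the earlier stages.

For $k>j$, put $q_k=\epsilon_k/\epsilon_j\le\epsilon_k/\epsilon_{k-1}$. The $k$th term vanishes outside the cone
$$\mathcal C_k=\{y\ne0:\ |y_i|\le q_k^{i-1}|y_1|/b_k,\ \ 2\le i\le r\}.$$
Let $\mathcal C'_k$ be the same cone with $5/b_k$ in place of $1/b_k$. We require $10\epsilon_k/b_k\le b_{k-1}\epsilon_{k-1}$ at every stage $k\ge2$. Then the cones are nested, and all terms of index less than $k$ vanish on $\mathcal C'_k$.

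Call an arc of a solution *free* if, along it, $u=-y_1$ and $0<\max|y_1|\le2\min|y_1|$.

*Step 1. A free arc with endpoints in $\mathcal C_k'$ lasts at most $1/2$. If its endpoints are in $\mathcal C_k$, it lies in the interior of $\mathcal C'_k$.*

Let $A=\max|y_1|$. The coordinate $y_r$ is monotone, with speed at least $A/2$. The duration is therefore at most $20q_k^{r-1}/b_k$, which is at most $1/2$ for small $\epsilon_k$. For endpoints in $\mathcal C_k$, monotonicity gives $|y_r|\le q_k^{r-1}A/b_k$. Successive integrations give
$$|y_i|\le2q_k^{i-1}A/b_k\le4q_k^{i-1}|y_1|/b_k,\qquad 2\le i\le r.$$

*Step 2. Along an arc in $\mathcal C'_k$, $\log|y_1|$ varies by less than $2d_k$.*

Otherwise some subarc crosses an interval $[ld_k,ld_k+a_k]$, $l\in\mathbb Z$, of values of $\log|y_1|$ without leaving it. On this subarc the $k$th term vanishes, so $u=-y_1$ outside $\mathcal C_{k+1}$.

By Step 1, a free piece of the subarc changes $\log|y_1|$ by at most $5q_k/(2b_k)$. This is at most $a_k/3$ for small $\epsilon_k$. The subarc must therefore meet $\mathcal C_{k+1}$. Between its first and last visits, it stays in $\mathcal C'_{k+1}$ by Step 1, and $\log|y_1|$ changes by at least $a_k/3$. We require $a_k/3\ge2d_{k+1}$.

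Repeating the argument gives nested arcs in $\mathcal C'_l$, for all $l\ge k$, along which $\log|y_1|$ varies by at least $2d_l$. Their durations are at least $2d_lb_l/(5q_l)$, which exceeds $l$ for small $\epsilon_l$. This is impossible inside one arc of finite duration.

*Step 3. No solution stays in $\mathcal C'_{j+1}$ for all large times.*

Suppose that a solution eventually stays in $\mathcal C'_k$. Apply (F3) on this half-line to $y_1$ minus one of its values. By Step 2 and the bound on $y_3=y_1''$,
$$|y_2|\le Cq_k(d_k/b_k)^{1/2}|y_1|\le q_kb_k|y_1|$$
for small $d_k$. The $k$th term thus vanishes along the solution. By Step 1, the solution visits $\mathcal C_{k+1}$ at arbitrarily late times and eventually stays in $\mathcal C'_{k+1}$.

By induction, $y_2,\dots,y_r\to0$. By Step 2, $y_1$ stays in a compact interval that excludes zero. Since $u$ is continuous and $u(ce_1)=-c$, the derivative $y_r'$ eventually has a fixed sign and is bounded away from zero. This is a contradiction.

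*Step 4. Stability.*

Consider a solution with nonzero initial state. Let $s_1$ be its first time in $\mathcal C_{j+1}$, and $s_1'$ its next time on the boundary of $\mathcal C'_{j+1}$. Define $s_2,s_2',\dots$ in the same way, as long as entries occur. By Step 3, each entry is followed by an exit. By Step 2,
$$|y(s)-y(s_l)|\le C\big(d_{j+1}+q_{j+1}/b_{j+1}\big)|y(s_l)|\qquad\text{on }[s_l,s_l'].\tag{12}$$

At time $s_l'$ we have $|y_i|\le b_j|y_1|/2$ for all $i\ge2$. Under the linear feedback $-y_1$, the inequality $|y_2|<b_j|y_1|$ persists for a time $c_rb_j$, during which $y_1$ changes by less than ten percent. Here $c_r>0$ depends only on $r$. This inequality makes all terms of index at most $j$ vanish. A return to $\mathcal C_{j+1}$ within that time would thus give a free arc with endpoints in $\mathcal C_{j+1}$ that touches the boundary of $\mathcal C'_{j+1}$. Step 1 excludes this, so $s_{l+1}-s_l'\ge c_rb_j$.

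Delete the intervals $(s_l,s_l')$ from the time axis. The remaining curve solves system (a) for $v_j$, with two perturbations:

- an input bounded by $C\epsilon_j|y|$;
- jumps bounded by (12), spaced at least $c_rb_j$ apart.

Choose $T_j$ such that system (a) reduces the norm by a factor $4$ in time $T_j$. That system is globally Lipschitz. Take $\epsilon_j$, $d_{j+1}$ and $\epsilon_{j+1}$ small enough. By Gronwall's inequality, the remaining curve then reduces its norm by a factor $2$ in time $T_j$, with bounded amplification in between.

Together with (12), this gives $|y(s)|\le C_j|y(0)|$ and $y(s)\to0$. The bound holds from every nonzero initial state, so it also prevents a solution from leaving the origin. ∎

**Discussion.** For $r\ge6$, two limitations of (11) are unavoidable. By Theorem 2(iii), the overshoot from a fixed state $ce_1$ tends to infinity along the sequence of gains, for any feedback. By Theorem 2(ii), no continuous feedback withstands $|\varphi|\le\Phi\gamma$ along such a sequence, for any fixed $\Phi>0$.

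## 5 Conclusions

We have determined the chain lengths for which a locally bounded, time-invariant, memoryless feedback can be globally asymptotically stabilizing for constant gains accumulating at zero. They are $r=1$ and $r\equiv2\pmod4$. For every other length, the lower bound $\gamma_m$ used in [1] is necessary within this class, even without perturbation.

For $r=6,10,\dots$, our controller gives asymptotic convergence for a sequence of gains. At these lengths we have not decided whether one can cover a whole interval $(0,\gamma_M]$, converge in finite time, or reject perturbations with a feedback that is discontinuous on the $z_1$-axis.
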